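# Federated Direct Preference Optimization with Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Direct Preference Optimization (DPO) trains a policy on preference data held by $N$ clients, of which only $S$ take part in each round. The bound of Jiang (2026) for FedDPO needs order $\varepsilon^{-2}$ rounds to reach squared gradient norm $\varepsilon$, and its optimization term grows like $N/S$. We determine the minimax number of rounds up to an absolute constant, jointly in participation, local computation, gradient noise and heterogeneity. Our algorithm, TreeDPO, estimates gradient differences along a binary tree and keeps no state on the clients. Under the assumptions used for FedDPO, it reduces the participation factor to $1+\sqrt N/S$; the best earlier factor we know of with noisy gradients is $1+N^{2/3}/S$. For log-linear policies with bounded features it needs $\mathcal O(\varepsilon^{-3/2})$ rounds, and the leading term is inversely proportional to both $S$ and the number of local steps. The matching lower bound holds for all randomized first-order algorithms over general smooth policies. It also closes the gap in the dependence on local steps left open by Patel et al. (2022).

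## 1. Introduction

DPO (Rafailov et al., 2023) fits a policy to pairwise comparisons without learning a reward model. When the comparisons belong to users or institutions that cannot pool them, training proceeds in communication rounds. In each round a few clients compute a limited number of stochastic gradients.

Jiang (2026) studied this problem through FedDPO, which applies federated averaging to the DPO loss. Let $E$ be the number of local steps, $L$ the smoothness constant, $\Delta$ the initial gap, $\zeta^2$ the gradient variance and $\kappa^2$ the heterogeneity. For step sizes $\eta\le S/(16LNE)$, Theorem 5.1 of that paper states that the average squared gradient norm over $R$ rounds is at most
$$
\frac{2\Delta}{\eta ER}+\frac{8L\eta\zeta^2}{S}+16L^2\eta^2E\kappa^2+\frac{16L^2\eta^2E^2\zeta^2}{S}.
$$
For this expression to be at most $\varepsilon$, one needs
$$
R\gtrsim \frac{L\Delta}{\varepsilon}\Big(\frac NS+\frac{\zeta^2}{SE\varepsilon}\Big). \tag{1}
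$$
We compare with the theorem as stated, although its proof only reaches an estimate with an additive term $2\kappa^2$. None of our arguments relies on it.

***Where do existing methods lose rounds?*** A federated gradient estimate has two sources of error. The error from sampling preference pairs falls with $SE$, whereas the error from sampling clients falls only with $S$. For a difference of gradients, both errors can grow with the distance between the two points, but they saturate at different distances. An estimator with one refresh period, or one momentum parameter, must compromise between these distances. We give every dyadic distance its own budget.

**Contributions.**

- **TreeDPO.** We give an algorithm whose round complexity has no term coupling the two sources of error (Theorem 5.1). It improves (1) without further assumptions. It also improves the variance-reduced methods listed in Section 6 by polynomial factors.
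- **Matching lower bound.** Every term of the bound is necessary once the target accuracy is below the heterogeneity level (Theorem 5.4). No logarithmic factor is lost.
- **DPO-specific constants.** For log-linear policies we give constants that hold for arbitrary offline data. When clients differ only in their labels, their Hessian dissimilarity is bounded in terms of their label disagreement (Lemma 4.1).

## 2. Related Work

**Federated preference optimization.** Jiang (2026) analyzes federated and decentralized DPO. Jiang and Sarkar (2026) add personalized adapters to a base model trained by federated averaging. We study a single shared policy.

**Nonconvex federated optimization.** SCAFFOLD (Karimireddy et al., 2020) and its momentum variants (Cheng et al., 2024) handle partial participation with control variates. BVR-L-SGD (Murata and Suzuki, 2021) and CE-LSGD (Patel et al., 2022) exploit Hessian similarity by letting one client perform the local updates, a device that we adopt. Even under full participation, the upper bound for CE-LSGD contains $L\Delta/(\sqrt E R)$, while the accompanying lower bound contains only $L\Delta/(ER)$; see also Patel (2025, Theorem 15).

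With exact client gradients, the $\sqrt N/S$ dependence is already attainable, for example by Jiang, Rodomanov and Stich (2025). The difficulty here is to combine it with noisy gradients and a fixed local budget. Tovmasyan et al. (2026) prove sharp rates for SCAFFOLD under similarity, with lower bounds specific to that method. Wang (2026) treats capped participation for strongly convex problems.

**Variance reduction and lower bounds.** Recursive gradient differences with normalized steps come from SPIDER (Fang et al., 2018). Nested reference points appear in Zhou et al. (2018), and a binary-tree version appears in Arora et al. (2023). Our contribution on this side is the allocation of rounds and local samples to the levels of the tree, together with its analysis under client sampling.

Our hard instance builds on the chains and radial map of Carmon et al. (2020). As in Arjevani et al. (2023), its noise is confined to the first unfinished link. The closest construction is the *dense weak hiding* of Peng et al. (2026), which spreads each hidden direction over all components and guards it with a radial map and a smooth gate. They obtain the tight bound for sequential, noiseless finite sums under individual smoothness. We use the same mechanism with a different encoding, and we also control gradient variance, heterogeneity, parallel clients and adaptive local queries.

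## 3. Problem Formulation and Preliminaries

**Notation.** Norms are Euclidean or spectral. The symbols $\mathcal O,\lesssim,\gtrsim,\asymp$ hide absolute constants only. We write $\sigma$ for the logistic function and set $0/0=0$.

**Preference data model.** Client $i\in[N]$ draws pairs $\xi=(\tau^+,\tau^-)$ of trajectories of length $H$ from a distribution $\mathcal D_i$. The DPO loss of a pair is
$$
l(\theta;\xi)=-\log\sigma(\omega_\theta(\xi)),\qquad
\omega_\theta(\xi)=\beta\log\frac{\pi_\theta(\tau^+)\,\pi_{\rm ref}(\tau^-)}{\pi_\theta(\tau^-)\,\pi_{\rm ref}(\tau^+)} .
$$
Let $\mathcal L^i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}l(\theta;\xi)$ and $\mathcal L=\frac1N\sum_i\mathcal L^i$. The initial point satisfies $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$, where $\Delta>0$.

**Performance metric.** An output $\hat\theta$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon$.

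**Federated model.** In each round the server contacts at most $S\le N$ clients, and each performs at most $E$ local steps. A local step draws a fresh pair and evaluates its gradient at one or two points. FedDPO uses one point per step. For $E\ge2$, halving $E$ equalizes the gradient budgets and changes only constants.

**Assumption 3.1 (Smoothness, noise and heterogeneity).** Each $\mathcal L^i$ is $L$-smooth. For all $i$ and $\theta$, the noise $\chi_i(\theta;\xi)=\nabla l(\theta;\xi)-\nabla\mathcal L^i(\theta)$ has mean zero under $\mathcal D_i$, and
$$
\mathbb E\|\chi_i(\theta;\xi)\|^2\le\zeta^2,\qquad \frac1N\sum_i\|\nabla\mathcal L^i(\theta)-\nabla\mathcal L(\theta)\|^2\le\kappa^2 .
$$

These are the conditions used in the analysis of FedDPO. Two further constants record any additional structure.

**Definition 3.2 (Dissimilarity and noise smoothness).** Let $\delta\in[0,2L]$ and $\bar L\in[0,\infty]$ be such that, for every $i$, the map $\nabla\mathcal L^i-\nabla\mathcal L$ is $\delta$-Lipschitz and
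$$
\mathbb E\|\chi_i(\theta;\xi)-\chi_i(\theta';\xi)\|^2\le\bar L^2\|\theta-\theta'\|^2\qquad(\theta\ne\theta').
$$

The choice $\delta=2L$, $\bar L=\infty$ is always valid, so this definition adds no assumption.

## 4. Auxiliary Technical Quantities

**Constants of the DPO loss.** For the log-linear policies of Jiang (2026), all the constants can be made explicit. The derivation is in Appendix A.

**Lemma 4.1.** Let $\pi_\theta(u|s)\propto\exp(\theta^\top\phi(s,u))$ with $\|\phi(s,u)\|\le\varphi$. For arbitrary $\mathcal D_i$, one may take
$$
L=\bar L=(4\beta^2H^2+\beta H)\varphi^2,\qquad \zeta=\kappa=4\beta H\varphi .
$$
If $\pi_{\theta_0}=\pi_{\rm ref}$, one may take $\Delta=\log2$.

Suppose also that all clients draw $(\tau,\tau')$ from one distribution, and that client $i$ prefers $\tau$ with probability $p_i(\tau,\tau')$. With $\bar p=\frac1N\sum_ip_i$, one may then take
$$
\delta=\beta H\varphi^2\max_i\mathbb E|p_i-\bar p| .
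$$

**The complexity function.** For a target accuracy $\varepsilon$, put
$$
M=\frac{\zeta^2}{\varepsilon},\qquad B=\min\Big\{N,\frac{\kappa^2}{\varepsilon}\Big\},\qquad \Lambda(m)=\min\{Lm,\bar L\sqrt m\},\quad\Lambda(0)=0 .
$$
Roughly, one accurate gradient estimate requires $M$ pairs and $B$ clients. Define
$$
\boxed{\;\mathcal R(\varepsilon)=1+\frac BS+\frac M{SE}+\frac\Delta\varepsilon\left[\delta+\frac{\delta\sqrt B}{S}+\frac{L+\Lambda(\min\{M,E\})}{E}+\frac{\Lambda(M)}{SE}\right].\;} \tag{2}
$$
For $c\ge1$ we have $\mathcal R(\varepsilon/c)\le c^2\mathcal R(\varepsilon)$.

## 5. TreeDPO

TreeDPO takes $T=\lceil L\Delta/\varepsilon\rceil$ normalized steps of length $\eta=\sqrt\varepsilon/L$. The *level* $j(t)$ of an integer $t\ge1$ is the largest $j$ such that $2^j$ divides $t$. Its *parent* is $t^-=t-2^{j(t)}$. The gradient estimate $v_t$ is obtained from $v_{t^-}$ by adding an average of copies of
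$$
Y_t(\xi)=\nabla l(\theta_t;\xi)-\nabla l(\theta_{t^-};\xi).
$$
A single client, the *leader*, handles the low levels within one round. The server handles the high levels by polling.

**Polls.** A *poll of size $n$* for a vector $Y(\xi)$ lasts $3n$ rounds. In each round an independent, uniformly random set of $S$ clients is drawn, and each of them returns the average of $Y$ over $E$ fresh pairs. The server first averages the replies of each client and then averages over the distinct clients that replied.

**Schedule.** For $j\ge0$ and $0\le k\le\infty$, define
$$
c_j=\min\Big\{\frac{4^j\delta^2}{L^2},4B\Big\},\quad s_j=\min\Big\{\frac{4^j\bar L^2}{L^2},4M\Big\},\quad A_k=\sum_{j<k}\sqrt{2^{-j}s_j},\quad G=10\sqrt{\frac{\delta\sqrt B}{L}} .
$$
Let $K=2^k$ be the largest power of two with $K\delta\le L$ and $K(1+A_k^2)\le E$. If there is none, set $K=1$ and $k=0$. The local batch sizes and poll sizes are
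$$
b_j=1+\big\lfloor A_k\sqrt{2^js_j}\big\rfloor\quad(j<k),\qquad
n_j=1+\Big\lfloor\frac{G\sqrt{2^jc_j}}{S}+\frac{A_\infty\sqrt{2^js_j}}{SE}\Big\rfloor\quad(j\ge k).
$$

**Initialization.** If $\kappa^2\le N\varepsilon$, let $v_0$ be a poll of $\nabla l(\theta_0;\xi)$ of size
$$
n_*=1+\Big\lfloor\frac NS\log\Big(1+\frac{\kappa^2}{N\varepsilon}\Big)+\frac M{SE}\Big\rfloor .
$$
Otherwise, sweep through all clients $1+\lfloor M/(NE)\rfloor$ times with $E$ pairs per visit, and let $v_0$ be the average gradient at $\theta_0$.

> **Algorithm 1: TreeDPO**
>
> 1. Draw $I,J$ independently and uniformly from $\{0,\dots,T-1\}$. Compute $v_0$.
> 2. For $t_0=0,K,2K,\dots$ with $t_0<T$:
>    - If $t_0>0$, set $v_{t_0}$ to $v_{t_0^-}$ plus a poll of $Y_{t_0}$ of size $n_{j(t_0)}$.
>    - Send $(\theta_{t_0},v_{t_0})$ to one sampled client. In a single round, for $t=t_0,\dots,\min\{t_0+K,T\}-1$, this leader does the following:
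>      - if $t>t_0$, it sets $v_t$ to $v_{t^-}$ plus the average of $Y_t$ over $b_{j(t)}$ fresh pairs;
>      - it sets $\theta_{t+1}=\theta_t-\eta v_t/\|v_t\|$.
>    - The leader returns its last iterate, and $(\theta_t,\|v_t\|)$ for any $t\in\{I,J\}$ in its block.
> 3. Output $\hat\theta=\theta_I$ if $\|v_I\|\le\|v_J\|$, and $\hat\theta=\theta_J$ otherwise.

Every message contains $\mathcal O(1)$ vectors, and clients store nothing between rounds.

**Theorem 5.1 (TreeDPO, partial participation).** Under Assumption 3.1, for every $\varepsilon>0$, Algorithm 1 respects the local budget $E$, uses $\mathcal O(\mathcal R(\varepsilon))$ rounds, and satisfies
$$
\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le256\,\varepsilon .
$$
Running it with $\varepsilon/256$ therefore gives an $\varepsilon$-stationary point in $\mathcal O(\mathcal R(\varepsilon))$ rounds.

If only uniform client sampling is available, the initial sweep can be replaced by the poll of size $n_*$. The only change is that the additive term $B/S$ in (2) becomes $\frac NS\log(1+\frac{\kappa^2}{N\varepsilon})$.

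The proof is in Appendix B. Substituting $\delta=2L$ and $\bar L=\infty$ gives a direct improvement of (1).

**Corollary 5.2 (No additional structure).** Under Assumption 3.1 alone, and for $\varepsilon\le L\Delta$, TreeDPO finds an $\varepsilon$-stationary point in
$$
\mathcal O\left(\frac BS+\frac{L\Delta}{\varepsilon}\Big(1+\frac{\min\{\sqrt N,\kappa/\sqrt\varepsilon\}}{S}+\frac{\zeta^2}{SE\varepsilon}\Big)\right)\ \text{rounds.}
$$

Substituting $\bar L=L$ also improves the exponent of $\varepsilon$.

**Corollary 5.3 (Smooth pair losses).** If $\bar L=L$, as in Lemma 4.1, the number of rounds is
$$
\mathcal O\left(1+\frac BS+\frac{\zeta^2}{SE\varepsilon}+\frac{\delta\Delta}{\varepsilon}\Big(1+\frac{\sqrt B}S\Big)+\frac{L\Delta}{\varepsilon}\cdot\frac{1+\sqrt{\min\{M,E\}}}{E}+\frac{L\Delta\zeta}{SE\,\varepsilon^{3/2}}\right).
$$

**Lower bounds.** We allow competing algorithms more freedom than TreeDPO uses. They may be randomized, select clients adaptively, and share all information after every round. In a round, each selected client may make $2E$ adaptive evaluations of $(l,\nabla l)$, at arbitrary points and on pairs of its choice from its own data. These evaluations are the only access to the losses.

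**Theorem 5.4 (Matching lower bound).** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le cL\Delta$. Suppose either that $N\ge2$ and $\varepsilon\le c\kappa^2$, or that $\delta=0$. If an $R$-round algorithm returns an $\varepsilon$-stationary point on every instance with parameters $(L,\bar L,\delta,\zeta,\kappa,\Delta)$, in every dimension, then
$$
R\ge c\,\mathcal R(\varepsilon).
$$
The hard instances are DPO losses of smooth policies with $H=1$ and two actions. When $\bar L=L$, each individual pair loss in these instances is $L$-smooth.

The proof is in Appendix C. Together, the two theorems show that the minimax round complexity in this range is $\Theta(\mathcal R(\varepsilon))$.

This settles the choice between $1/\sqrt E$ and $1/E$ in Patel et al. (2022). For $\bar L=L$, the cost of limited local computation is
$$
\frac{L\Delta}{\sqrt E\,\varepsilon}\quad\text{if }E\le \frac{\zeta^2}\varepsilon,\qquad\qquad \frac{L\Delta}{E\,\varepsilon}\Big(1+\frac{\zeta}{\sqrt\varepsilon}\Big)\quad\text{if }E>\frac{\zeta^2}\varepsilon .
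$$
Increasing the number of participating clients does not reduce this cost.

## 6. Comparative Study

The table gives the coefficient of $\Delta/\varepsilon$ in each round bound, omitting additive start-up costs.

| Method | $\bar L$ | Coefficient of $\Delta/\varepsilon$ |
|---|---|---|
| FedDPO, as stated | $\infty$ | at least $L\big(\frac NS+\frac M{SE}\big)$ |
| SCAFFOLD | $\infty$ | $L\big((\frac NS)^{2/3}+\frac M{SE}\big)$ |
| SCAFFOLD-M | $\infty$ | $L\big(1+\frac{N^{2/3}}S+\frac M{SE}\big)$ |
| **TreeDPO** | $\infty$ | $L\big(1+\frac{\sqrt B}S+\frac M{SE}\big)$ |
| SCAFFOLD-M-VR | $L$ | $L\big(1+\frac{\sqrt N}S+\frac{\sqrt M}{S\sqrt E}\big)$ |
| CE-LSGD, sampled clients | $L$ | $\delta+\frac L{\sqrt E}+\frac{\delta\kappa}{S\sqrt\varepsilon}+\frac{L\sqrt M}{SE}+\frac{\delta\zeta+L\kappa}{S\sqrt{E\varepsilon}}$ |
| CE-LSGD, each full round split into $N/S$ rounds | $L$ | $\frac NS\big(\delta+\frac L{\sqrt E}\big)+\frac{L\sqrt M}{SE}$ |
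| **TreeDPO** | $L$ | $\delta\big(1+\frac{\sqrt B}S\big)+L\frac{1+\sqrt{\min\{M,E\}}}E+\frac{L\sqrt M}{SE}$ |

For a concrete separation, take $\delta\asymp L$, $B=N$ and $S=\sqrt N$.

- If $\bar L=\infty$ and $M=SE$, our coefficient is $\mathcal O(L)$. Every applicable earlier entry is at least of order $LN^{1/6}$.
- If $\bar L=L$, $E=N$ and $M=N^3$, our coefficient is again $\mathcal O(L)$. Every earlier entry is at least of order $L\sqrt N$.

**Summary and Limitations.** The results are theoretical, and we report no experiments. The schedule requires bounds on the problem constants. The upper bound covers log-linear policies, but the lower bound uses general smooth policies in high dimension, with up to order $1+M$ pairs per client. It does not exclude faster methods that exploit log-linearity or much smaller datasets. We do not claim optimality when $\delta>0$ and $\varepsilon>c\kappa^2$. Staleness and decentralized communication are not treated.

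## 7. Conclusion

Under the standard smoothness and variance assumptions, and for accuracies below the heterogeneity level, expression (2) is the round complexity of federated DPO. It separates the costs of initialization, client dissimilarity, client sampling, local computation and sampling of preference pairs. The upper bound uses only Assumption 3.1 and Definition 3.2, so the same characterization holds for general nonconvex federated optimization.

## Impact Statement

Fewer communication rounds can lower the cost of training on distributed preference data. TreeDPO keeps the pairs on the clients, but gradients can still disclose information about them. We prove no privacy or robustness guarantee.

## Appendix A. Derivation of Auxiliary Technical Quantities

**Proof of Lemma 4.1.** For a log-linear policy,
$$
\nabla\log\pi_\theta(u|s)=\phi(s,u)-\mathbb E_{\pi_\theta}\phi(s,\cdot),\qquad \nabla^2\log\pi_\theta(u|s)=-\mathrm{Cov}_{\pi_\theta}\phi(s,\cdot).
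$$
Hence $\|\nabla\omega_\theta\|\le4\beta H\varphi$. The matrix $\nabla^2\omega_\theta$ is a difference of two positive semidefinite matrices of norm at most $\beta H\varphi^2$, so $\|\nabla^2\omega_\theta\|\le\beta H\varphi^2$. Now
$$
\nabla l=-\sigma(-\omega_\theta)\nabla\omega_\theta,\qquad \nabla^2l=\sigma'(\omega_\theta)\nabla\omega_\theta\nabla\omega_\theta^\top-\sigma(-\omega_\theta)\nabla^2\omega_\theta .
$$
Since $\sigma'\le1/4$, every pair satisfies $\|\nabla l\|\le4\beta H\varphi$ and $\|\nabla^2l\|\le(4\beta^2H^2+\beta H)\varphi^2$. A variance is at most the corresponding second moment, which gives the values of $L,\bar L,\zeta,\kappa$. The value of $\Delta$ follows because $l\ge0$ everywhere and $l=\log2$ at the reference policy.

For the last claim, write $\omega_\theta=\omega_\theta(\tau,\tau')$. Exchanging the trajectories changes its sign, and $\log\sigma(\omega)-\log\sigma(-\omega)=\omega$. Therefore
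$$
\mathcal L^i(\theta)=\mathbb E[-\log\sigma(-\omega_\theta)-p_i\omega_\theta],\qquad \mathcal L^i(\theta)-\mathcal L(\theta)=-\mathbb E[(p_i-\bar p)\omega_\theta].
$$
The bound on $\nabla^2\omega_\theta$ now gives the value of $\delta$. ∎

## Appendix B. Auxiliary Technical Lemmas and Missing Proof of TreeDPO

**Lemma B.1 (Polls).** Suppose that at client $i$ the vector $Y(\xi)$ has mean $y_i$ and variance at most $V_s$. Let $\bar y=\frac1N\sum_iy_i$, and suppose $\frac1N\sum_i\|y_i-\bar y\|^2\le V_c$. A poll of size $n$ is unbiased for $\bar y$, and its variance is at most
$$
\frac{V_c}{nS}\,e^{-nS/N}+\frac{8V_s}{nSE}.
$$

*Proof.* The case $N=1$ is immediate, so let $N\ge2$. Let $m_i$ be the number of visits to client $i$, and let $D$ be the number of distinct clients visited. Let $D_1,D_2$ be the numbers of distinct clients in the first and second groups of $n$ rounds.

Given $D$, the visited set is uniform among sets of that size. The poll is therefore unbiased. Conditioning on the visits, and using the variance formula for sampling without replacement, bounds its variance by
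$$
V_c\,\mathbb E\frac{N-D}{D(N-1)}+\frac{V_s}E\,\mathbb EZ,\qquad Z=\frac1{D^2}\sum_{i:m_i\ge1}\frac1{m_i}. \tag{3}
$$

We first apply the Rao–Blackwell argument of Basu (1958). Assign to the clients scalars with population variance one. Their plain average over the $nS$ visits of the first $n$ rounds has variance at most $1/(nS)$. By symmetry, its conditional expectation given the set visited in those rounds is the average over that set. Jensen's inequality gives
$$
\mathbb E\frac{N-D_1}{D_1(N-1)}\le\frac1{nS},\qquad\text{and hence}\qquad\mathbb E\frac1{D_1}\le\frac1N+\frac1{nS}. \tag{4}
$$

Given the first $n$ rounds, $N-D$ has mean $(N-D_1)(1-S/N)^{2n}$. Since $D\ge D_1$, the first expectation in (3) is at most $e^{-nS/N}/(nS)$.

If $nS\le N$, then $Z\le1/D_1$, and (4) gives $\mathbb EZ\le2/(nS)$.

If $nS>N$, let $m_i'\sim\mathrm{Bin}(n,S/N)$ count the visits to client $i$ in the last $n$ rounds. Then
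$$
Z\le\frac1{D_1}\cdot\frac1{D_2}\cdot\sum_{i=1}^N\frac2{1+m_i'} .
$$
The three factors are independent, and $\mathbb E(1+m_i')^{-1}\le N/(nS)$. By (4),
$$
\mathbb EZ\le\Big(\frac2N\Big)^2\frac{2N^2}{nS}=\frac8{nS}. \qquad∎
$$

**Lemma B.2 (Schedule).** For every integer $r\ge0$,
$$
\sum_{j\ge0}\sqrt{2^{-j}c_j}\le G,\qquad A_\infty^2\le\frac{100\Lambda(M)}L,\qquad A_r^2\le\frac{6\cdot2^r\bar L^2}{L^2}. \tag{5}
$$
Each leader uses at most $E$ pairs, and
$$
\frac LK\le2\delta+\frac{4L+400\Lambda(\min\{M,E\})}{E}. \tag{6}
$$

*Proof.* Consider the series
$$
\sum_{j\ge0}\min\{a2^{j/2},\,2\sqrt m\,2^{-j/2}\}.
$$
Each term is at most the geometric mean $(2a\sqrt m)^{1/2}$ of its two arguments. The terms form an increasing geometric sequence followed by a decreasing one, so the sum is at most
$$
\frac{2(2a\sqrt m)^{1/2}}{1-2^{-1/2}}\le10(a\sqrt m)^{1/2}.
$$
Using only the second argument bounds the sum by $7\sqrt m$. Using only the first bounds the first $r$ terms by $a2^{r/2}/(\sqrt2-1)$. Taking $(a,m)=(\delta/L,B)$ and $(a,m)=(\bar L/L,M)$ proves (5).

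If $K=1$, the leader draws no pairs. Otherwise a block has at most $K2^{-j-1}$ indices of level $j<k$, so the leader draws at most
$$
\sum_{j<k}K2^{-j-1}b_j\le K(1+A_k^2)\le E
$$
pairs.

By maximality, $2K$ violates one of the conditions defining $K$. Thus $2K\delta>L$, or $4K>E$, or $4KA_{k+1}^2>E$. The first two cases give (6) directly. In the third, (5) gives both $L/K\le400\Lambda(M)/E$ and $L/K\le7\bar L/\sqrt E$. Together with $L/K\le L$, these give
$$
\frac LK\le\frac{400\min\{\Lambda(M),\Lambda(E)\}}E=\frac{400\Lambda(\min\{M,E\})}E. \qquad∎
$$

**Lemma B.3 (Estimation error).** Let $e_t=v_t-\nabla\mathcal L(\theta_t)$. With either initialization, $(\mathbb E\|e_t\|^2)^{1/2}\le6\sqrt\varepsilon$ for all $t<T$.

*Proof.* **Initial error.** The estimate $v_0$ is unbiased. A sweep uses at least $M$ pairs and weights all clients equally, so its variance is at most $\varepsilon$. For the poll, put $x=\kappa^2/(N\varepsilon)$. Lemma B.1 bounds its variance by
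$$
\frac{\varepsilon x}{(1+x)\log(1+x)}+8\varepsilon\le9\varepsilon .
$$

**One increment.** For $t\ge1$, condition on everything that precedes the draws used for $v_t-v_{t^-}$. If $j(t)<k$, this includes the identity of the leader. Both $\theta_t$ and $\theta_{t^-}$ are then fixed. Let $X_t$ be $v_t-v_{t^-}$ minus its conditional mean, and let $X_0=e_0$. The $X_t$ are martingale differences and hence orthogonal.

Write $j=j(t)$. Since $\|\theta_t-\theta_{t^-}\|\le2^j\eta$, the vector $Y_t$ satisfies the hypotheses of Lemma B.1 with
$$
V_s=\varepsilon s_j,\qquad V_c=\min\{4^j\delta^2\varepsilon/L^2,\,4\kappa^2\}.
$$
For $j<k$, this gives $\mathbb E\|X_t\|^2\le\varepsilon s_j/b_j$.

For $j\ge k$, we claim that $V_ce^{-n_jS/N}\le\varepsilon c_j$. We already have $V_c\le\varepsilon c_j$ unless $B=N$ and $y:=2^j\delta/(L\sqrt N)>2$. In that case $c_j=4N$, $V_c\le\varepsilon Ny^2$, and
$$
n_jS/N\ge G\sqrt{2^jc_j}/N=20\sqrt y .
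$$
The claim follows from $y^2e^{-20\sqrt y}\le1$. Lemma B.1 now gives
$$
\mathbb E\|X_t\|^2\le\varepsilon\Big(\frac{c_j}{n_jS}+\frac{8s_j}{n_jSE}\Big).
$$

The definitions of $b_j$ and $n_j$, together with (5), give
$$
\sum_{j<k}\frac{s_j}{b_j}\le1,\qquad\sum_{j\ge k}\frac{c_j}{n_jS}\le1,\qquad\sum_{j\ge k}\frac{s_j}{n_jSE}\le1. \tag{7}
$$
For example, $c_j/(n_jS)\le\sqrt{2^{-j}c_j}/G$.

**Summing along the tree.** Let $\mathcal P=\{t,t^-,(t^-)^-,\dots,0\}$. This set is deterministic and contains at most one index of each level. It also contains the start $t_0=K\lfloor t/K\rfloor$ of the block of $t$. Let $i$ be the leader of that block.

Up to $t_0$, the conditional means of the increments are differences of $\nabla\mathcal L$. After $t_0$, they are differences of $\nabla\mathcal L^i$. Both sums telescope, so
$$
e_t=\sum_{r\in\mathcal P}X_r+\nabla(\mathcal L^i-\mathcal L)(\theta_t)-\nabla(\mathcal L^i-\mathcal L)(\theta_{t_0}).
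$$
By orthogonality and (7), the sum has second moment at most $(9+1+1+8)\varepsilon=19\varepsilon$. The remaining difference is zero if $K=1$, and otherwise has norm at most $\delta K\eta\le\sqrt\varepsilon$. Finally, $\sqrt{19}+1<6$. ∎

**Proof of Theorem 5.1.** The local budget was checked in Lemma B.2.

**Accuracy.** Smoothness gives
$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\|v_t\|+\eta\|e_t\|+L\eta^2/2 .
$$
Summing over $t<T$, we obtain on every sample path
$$
\bar v:=\frac1T\sum_t\|v_t\|\le\frac{\Delta}{\eta T}+\frac{L\eta}2+\frac1T\sum_t\|e_t\|\le\frac32\sqrt\varepsilon+\frac1T\sum_t\|e_t\| .
$$
Lemma B.3 and Minkowski's inequality give $(\mathbb E\bar v^2)^{1/2}\le7.5\sqrt\varepsilon$.

Let $\hat t\in\{I,J\}$ be the selected index. The indices $I,J$ are independent of each other and of the trajectory. Hence
$$
\mathbb E\|v_{\hat t}\|^2\le\mathbb E\big[\|v_I\|\,\|v_J\|\big]=\mathbb E\bar v^2,\qquad\mathbb E\|e_{\hat t}\|^2\le\mathbb E\|e_I\|^2+\mathbb E\|e_J\|^2\le72\varepsilon .
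$$
It follows that
$$
(\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2)^{1/2}\le(7.5+\sqrt{72})\sqrt\varepsilon<16\sqrt\varepsilon .
$$

**Rounds.** A sweep initialization takes at most $\lceil N/S\rceil(1+M/(NE))$ rounds and is used only when $B=N$. A poll initialization takes $3n_*$ rounds, and $N\log(1+\kappa^2/(N\varepsilon))\le B$ when $\kappa^2\le N\varepsilon$. The prescribed initialization therefore costs $\mathcal O(1+B/S+M/(SE))$ rounds. Always using the poll gives the stated logarithmic variant.

There are $\lceil T/K\rceil\le1+(T-1)/K$ leader rounds. At most $(T-1)2^{-j}$ indices in $\{1,\dots,T-1\}$ have level $j$, and $T-1\le L\Delta/\varepsilon$. The number of rounds after initialization is thus at most
$$
1+\frac{L\Delta}\varepsilon\Big(\frac1K+3\sum_{j\ge k}2^{-j}n_j\Big)\le1+\frac{L\Delta}\varepsilon\Big(\frac7K+\frac{3G^2}S+\frac{3A_\infty^2}{SE}\Big).
$$
By (5), (6) and $LG^2=100\,\delta\sqrt B$, this is $\mathcal O(\mathcal R(\varepsilon))$. ∎

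## Appendix C. Auxiliary Technical Lemmas and Missing Proof of the Lower Bound

In this appendix $T$ denotes the number of links in a chain, and $C$ denotes absolute constants. The initial point is the origin.

**Construction.** Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. The function $1-\Gamma$ is nonnegative and has a bounded second derivative, so
$$
\Gamma'(z)^2\le C(1-\Gamma(z)). \tag{8}
$$
Let $\Psi(z)=2\Gamma(z)+\int_0^z\Gamma$ and $\rho(y)=y/\sqrt{1+\|y\|^2}$. The map $\rho$ takes values in the unit ball, and its first two derivatives are bounded independently of the dimension.

Fix integers $m,T,D\ge1$, and write $x=(x_1,\dots,x_T)$ with $x_t\in(\mathbb R^D)^m$. For $t\in[T]$ and $j\in[m]$, independently draw a uniform unit vector $a_{t,j}$ in the $j$-th copy of $\mathbb R^D$. We call it the $j$-th *share* of link $t$. Define
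$$
u_t=\frac1{\sqrt m}\sum_ja_{t,j},\qquad z_t=\langle u_t,\rho(x_t)\rangle,\qquad g_t=\Gamma(z_t),\qquad w_t=(1-g_t)\prod_{s<t}g_s,
$$
$$
U=\frac{\|x\|^2}{1200}-\sum_t\Psi(z_t),\qquad W_j=\sum_tw_t\langle a_{t,j},\rho(x_t)\rangle,\qquad W=\sum_tw_tz_t .
$$
Note that $\frac1m\sum_j\sqrt m\,W_j=W$. We distribute the objective $F=U-W$ in two ways.

- **Type I (shares held by pairs).** At every client, $\xi$ is uniform on $[m]$, and the loss of $\xi=j$ is $U-\sqrt m\,W_j$.
- **Type II (shares held by clients).** Here $2\le m\le N$. Split the clients into $m$ groups of sizes $N_j\ge N/(2m)$. Each client in group $j$ has the single loss $U-\frac N{mN_j}\sqrt m\,W_j$.

In both cases the global objective is $F$.

**Lemma C.1 (Regularity).** The functions $W_j$ and $W$ are bounded by $1$ in absolute value. Their gradients and Hessians, and the Hessian of $U$, have norm at most $C$. Moreover, $F(0)-\inf F\le4T$.

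*Proof.* For $g\in[0,1]^T$ and $\|y\|_\infty\le1$, let
$$
\Phi(g,y)=\sum_ty_t(1-g_t)\prod_{s<t}g_s .
$$
Toss independent coins with success probabilities $g_t$. Then $\Phi$ is the expected value of $y$ at the first failure, with value zero if no coin fails. In particular $|\Phi|\le1$.

The function $\Phi$ is affine in each $g_t$, and
$$
\partial_{g_t}\Phi=(\Phi_{>t}-y_t)\prod_{r<t}g_r,
$$
where $\Phi_{>t}$ is the same expression formed from the coins after $t$. Hence, for $s<t$,
$$
|\partial_{g_t}\Phi|\le2\prod_{r<t}g_r,\qquad|\partial_{g_s}\partial_{g_t}\Phi|\le2\prod_{r<t,\,r\ne s}g_r. \tag{9}
$$

Put $\tilde\Phi(z,y)=\Phi(\Gamma(z),y)$, with $\Gamma$ applied coordinatewise. By (8) and (9),
$$
\|\nabla_z\tilde\Phi\|^2\le C\sum_t(1-g_t)\prod_{r<t}g_r\le C .
$$
The off-diagonal part of $\nabla_z^2\tilde\Phi$ has squared Frobenius norm at most
$$
C\sum_{s<t}(1-g_s)(1-g_t)\prod_{r<t,\,r\ne s}g_r\le C,
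$$
because each summand is the probability that the first two failures occur at $s$ and $t$. The diagonal entries $\Gamma''(z_t)\partial_{g_t}\Phi$ are bounded.

Next, $\nabla_y\tilde\Phi=(w_t)_t$ has norm at most $1$, and $\nabla_y^2\tilde\Phi=0$. By linearity in $y$, the mixed Hessian maps a unit vector $y'$ to $\nabla_z\tilde\Phi(z,y')$, which has norm at most $C$. Thus $\tilde\Phi$ has bounded gradient and Hessian.

Both $W_j$ and $W$ are compositions of $\tilde\Phi$ with a map in which $(z_t,y_t)$ depends only on $x_t$ and has bounded first and second derivatives. The chain rule gives the stated bounds. The Hessian of $U$ is block diagonal with bounded blocks. Finally, $F(0)=0$ and $F\ge-1-\frac94T$. ∎

**Lemma C.2 (Large gradient).** If $z_T<7/8$, then $\|\nabla F(x)\|\ge1/200$.

*Proof.* Let $t$ be the first index with $z_t<7/8$, so that $w_t=1-g_t$. Then
$$
\nabla_{x_t}F=\frac{x_t}{600}-\mu\,\nabla\rho(x_t)u_t,\qquad\mu=w_t+g_t+\Gamma'(z_t)\big(2+\partial_{g_t}\Phi(g,z)\big).
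$$
By (9), $\mu\ge1$.

Put $r=\|x_t\|$, $\gamma=\sqrt{1+r^2}$ and $Q=\|\nabla_{x_t}F\|$. The Jacobian $\nabla\rho(x_t)$ has eigenvalue $\gamma^{-3}$ along $x_t$ and $\gamma^{-1}$ on the orthogonal complement. If $r\le4$, then $Q\ge17^{-3/2}-1/150>1/200$.

Suppose $r>4$, and let $\alpha$ be the angle between $u_t$ and $x_t$. Then $\cos\alpha=z_t\gamma/r<0.91$. If $\cos\alpha\le0$, the radial component gives $Q\ge r/600>1/150$. Otherwise $\sin\alpha\ge2/5$, and the tangential component gives $Q\ge2\mu/(5\gamma)$. The radial component then gives
$$
Q\ge\frac1{150}-\frac\mu{\gamma^3}\ge\frac1{150}-\frac5{34}Q,
$$
so $Q>1/200$. ∎

**Lemma C.3 (Rounds per link).** Define
$$
h=\max\Big\{\frac m{SE},\min\Big\{1,\frac mE\Big\}\Big\}\ \text{ for Type I},\qquad h=\max\Big\{1,\frac mS\Big\}\ \text{ for Type II}.
$$
Let $D\ge1250(2RSE+1)Tm^2$. If an $R$-round algorithm satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le400^{-2}$ for every choice of the shares, then $R\ge Th/6$.

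*Proof.* We compare the algorithm with an ideal execution in which shares are revealed explicitly.

**Ideal execution.** A *ledger* $(t,\mathcal J)$ consists of a frontier $t\in[T+1]$ and a set $\mathcal J\subset[m]$ with $|\mathcal J|<q:=\lfloor m/2\rfloor+1$. Its *known* shares are all shares of the links before $t$, together with $a_{t,j}$ for $j\in\mathcal J$. The common ledger starts at $(1,\emptyset)$. Each selected client begins a round with a copy of it.

Suppose a client with ledger $(t,\mathcal J)$, where $t\le T$, queries loss $j$. Answer with the truncated loss obtained by setting $g_s=0$ and $\Psi(z_s)=0$ for all $s\ge t$. This function depends only on the links before $t$ and on $a_{t,j}$. Add $j$ to $\mathcal J$. If its size reaches $q$, advance the ledger to $(t+1,\emptyset)$. At frontier $T+1$, answer with the true loss.

At the end of the round, the common ledger takes the largest frontier reached and the union of the sets held at that frontier. It advances once more if this union has at least $q$ elements. The common ledger then knows every share known to any client.

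**Coupling.** Call a point $x$ *good* for a ledger if
$$
|\langle a_{s,j},\rho(x_s)\rangle|\le\frac1{25\sqrt m}
$$
for every unknown share $a_{s,j}$.

Fix the randomness of the algorithm and of its draws of pairs, and consider one query in the ideal execution. Expose the shares revealed in earlier rounds, and then those revealed to the querying client earlier in the current round. Each exposed index is determined by previously exposed values, and so is the query point. Conditionally on these values, the unknown shares remain independent and uniform.

By Chebyshev's inequality, each unknown share violates the displayed condition with probability at most $625m/D$. The same argument applies to the output and the final ledger. There are at most $2RSE+1$ points and $Tm$ shares, so with probability at least $1/2$ all these points are good.

Every link $s$ at or beyond the frontier has at most $m/2$ known shares. Since the shares of a link are orthonormal, at a good point
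$$
z_s\le\frac1{\sqrt2}+\frac1{25}<\frac34 .
$$
The true and truncated losses therefore agree in a neighborhood of that point. By induction, the real and ideal executions coincide when all points are good.

**Progress.** Give a ledger the potential $q(t-1)+|\mathcal J|$. A query increases a client's potential by at most one.

In a round, the common potential increases by at most the sum of the clients' increases. This is clear if no client advances. Otherwise, start from the potential of one client at the largest frontier. Every other client at that frontier adds at most $|\mathcal J|$ elements to the union, and this is no more than its own increase.

In Type I, a round increases the common potential by at most $2SE$ and the frontier by at most $2+2E/q$.

In Type II, a client always queries the same $j$, and $q\ge2$. In one round it therefore gains at most two in potential and advances at most once. A round increases the common potential by at most $2S$ and the frontier by at most two.

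Reaching frontier $T+1$ requires $T$ advances and potential $qT>mT/2$. In both types, this is impossible if $R<Th/6$. In that case, with probability at least $1/2$ the real output has $z_T<3/4$. Averaging over the shares and applying Lemma C.2 gives
$$
\mathbb E\|\nabla F(\hat x)\|^2\ge\tfrac12\,200^{-2}>400^{-2},
$$
a contradiction. ∎

**Proof of Theorem 5.4.**

**Scaling.** Let $\lambda=400\sqrt\varepsilon$. For $\ell>0$, replace every loss $f(x)$ by $(\lambda^2/\ell)f(\ell\theta/\lambda)$. This multiplies gradients by $\lambda$ and Hessians by $\ell$. With $T=\lfloor\ell\Delta/(4\lambda^2)\rfloor$, the initial gap is at most $\Delta$.

By Lemma C.1, the difference between any scaled loss and the scaled $F$ has gradient norm at most $C\lambda\sqrt m$ and Hessian norm at most $C\ell\sqrt m$. The difference vanishes when $m=1$. In Type I it is sampling noise, and the clients are identical. In Type II it is heterogeneity, and there is no sampling noise. The scaled $F$ is $C\ell$-smooth, and each scaled loss is $C\ell\sqrt m$-smooth.

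Recall that $\delta\le2L$. For a small absolute constant $c_0\in(0,1)$, the following choices therefore satisfy Assumption 3.1 and Definition 3.2.

| Choice | Type | Range of $m$ | $\ell$ |
|---|---|---|---|
| (a) | I | $m=1$ | $c_0L$ |
| (b) | I | $1\le m\le c_0M$ | $c_0\Lambda(m)/m$ |
| (c) | II | $2\le m\le\min\{N,c_0\kappa^2/\varepsilon\}$ | $c_0\delta/\sqrt m$ |

When $\bar L=L$, every individual loss in these instances is $L$-smooth. Lemma C.3 gives $R\ge Th/6$, which also holds trivially when $T=0$. Hence, for each choice in the table,
$$
R+h\gtrsim\frac{\ell\Delta}{\varepsilon}\,h. \tag{10}
$$
If $\ell=0$, inequality (10) is trivial.

**Start-up terms.** Use one link with $U=\|x\|^2/2$ and $W_j=\langle a_{1,j},x\rangle$. Distribute it according to either type, and scale it with $\ell=L$. The gap is $\lambda^2/(2L)$, which is at most $\Delta$ if $c$ is small. The losses differ only by linear functions. The instance is therefore admissible for all $\delta$ and $\bar L$, for the same ranges of $m$ as in the table.

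Before scaling, $\nabla F(x)=x-u_1$, and a query to loss $j$ reveals only $a_{1,j}$. If at most $m/2$ shares can be revealed, the conditional variance of $u_1$ is at least $1/2$. The scaled squared gradient norm then has mean at least $\lambda^2/2>\varepsilon$. Thus $2RSE>m/2$ in Type I, and $RS>m/2$ in Type II.

Choice (a) gives $R\ge1$. Taking the largest admissible $m$ in (b) and (c) gives
$$
R\gtrsim1+\frac M{SE}+\frac BS. \tag{11}
$$
If either range is empty, the corresponding term is $\mathcal O(1)$ and is covered by $R\ge1$.

**Remaining terms.** For every choice in the table, $h$ is at most the right side of (11). Inequality (10) therefore improves to $R\gtrsim\ell h\Delta/\varepsilon$. We apply this five times.

1. Choice (a) gives $\ell h\gtrsim L/E$.
2. Choice (b) with $m=\lfloor c_0M\rfloor$ gives $\ell h\ge c_0\Lambda(m)/(SE)\gtrsim\Lambda(M)/(SE)$.
3. Choice (b) with $m=\lfloor c_0\min\{M,E\}\rfloor$ gives $\ell h\ge c_0\Lambda(m)/E\gtrsim\Lambda(\min\{M,E\})/E$.
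4. Choice (c) with $m=2$ gives $\ell h\gtrsim\delta$.
5. Choice (c) with $m=\min\{N,\lfloor c_0\kappa^2/\varepsilon\rfloor\}\asymp B$ gives $\ell h\gtrsim\delta\sqrt B/S$.

If the floor in item 2 or 3 is zero, the desired term is at most $L/(c_0E)$ and is covered by item 1. Items 4 and 5 are needed only when $\delta>0$. They are then admissible because $N\ge2$ and $\varepsilon\le c\kappa^2$, provided $c\le c_0/2$. Combining the five bounds with (11) gives $R\gtrsim\mathcal R(\varepsilon)$.

**Realization as DPO.** In every instance above, the scaled losses $f_j$ are smooth and bounded below, uniformly in the shares. Add a common constant so that all of them are positive. Take $H=1$, states $j\in[m]$, actions $\{+,-\}$, a uniform reference policy, and
$$
\pi_\theta(+\,|\,j)=\sigma\big(-\beta^{-1}\log(e^{f_j(\theta)}-1)\big).
$$
The pair that prefers $+$ to $-$ in state $j$ has $\omega_\theta=-\log(e^{f_j(\theta)}-1)$. Its DPO loss is $\log(1+e^{-\omega_\theta})=f_j(\theta)$. Every hard instance is therefore a federated DPO problem. ∎
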